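# Bi-metric Similarity Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bi-metric framework of Xu, Silwal and Indyk, one searches for a nearest neighbor under an expensive metric $D$ with the help of a cheap proxy $d$ that approximates it within a factor $C$. The known bounds on the number of calls to $D$ are exponential in the doubling dimension. We show that this dependence disappears on random data.

Suppose $n$ points are drawn from a known well-conditioned log-concave distribution in dimension $m=\Omega(\log n)$, the proxy is Euclidean, and $D$ is an arbitrary unknown norm. We find the *exact* nearest neighbor with $\exp(O(\sqrt{\log n\log m}))$ calls, which is $n^{o(1)}$ whenever $m=n^{o(1)}$. Every algorithm needs $\exp(\Omega(\sqrt{\log n}))$ calls in this setting, and re-ranking needs $n^{1-O(1/C^2)}$. For an arbitrary metric $D$ and an arbitrary data density, we show that $m^{O(\varepsilon^{-1}\log(C/\varepsilon))}$ calls find a $(1+\varepsilon)$-approximate neighbor of almost every query, once the dataset is large enough.

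## 1 Introduction

Similarity search systems often have two ways to compare items. A *ground-truth* metric $D$ is accurate but costly. A *proxy* metric $d$, usually the Euclidean distance between stored vectors, is nearly free. The usual way to combine them is *re-ranking*: evaluate $D$ on the points closest to the query under $d$, and report the best one.

Xu, Silwal and Indyk [1] turned this situation into a model. They assume $d\le D\le Cd$, forbid access to $D$ before the query arrives, and count the calls to $D$. They show that DiskANN and Cover Tree, built from $d$ alone, find a $(1+\varepsilon)$-approximate nearest neighbor under $D$ with $(C/\varepsilon)^{O(\lambda_d)}$ calls, up to logarithms of the aspect ratio. Here $\lambda_d$ is the doubling dimension of the data.

This guarantee leaves two questions open.

1. *Is bi-metric search possible in high dimensions?* For $n$ Gaussian points in dimension $\Omega(\log n)$ we have $\lambda_d=\Theta(\log n)$, and the bound is no better than a linear scan. This is the regime of locality sensitive hashing (LSH), and [1] asks whether the framework extends to such methods.
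2. *How much can be gained over re-ranking?* The experiments in [1] save a factor of about four. We would like to know how large the saving can be on data that is not adversarial.

For worst-case datasets the answer to the first question is no, for a simple reason (Remark 4.3). We therefore study random datasets, which are the canonical hard instances for Euclidean LSH [5].

**Our results** We give an algorithm that learns a new proxy for each query. It calls $D$ only on pairs consisting of the query and a data point.

**Theorem 1.1** (Summary, see Theorems 3.3 and 4.1 and Proposition 4.2). *Let $P$ consist of $n$ independent samples from a known well-conditioned log-concave distribution on $\mathbb R^m$, such as a standard Gaussian, where $m=\Omega(\log n)$. Let $d$ be Euclidean, and let $D$ be induced by an unknown norm with $d\le D\le Cd$ for a constant $C$.*

1. *For any query, the exact nearest neighbor under $D$ can be found with high probability using $\exp(O(\sqrt{\log n\log m}))$ calls to $D$.*
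2. *Every algorithm needs $\exp(\Omega(\sqrt{\log n}))$ calls on some such instance with $m=\Theta(\log n)$ and $C=1.02$.*
3. *Re-ranking needs $n^{1-O(1/C^2)}$ calls on some such instance with $m=\Theta(\log n)$.*

For every fixed $\delta>0$ the first bound is at most $n^\delta m^{O(1/\delta)}$. It thus has the form of an LSH bound, with an arbitrarily small exponent and an exact answer. For $m=\Theta(\log n)$ its logarithm is optimal up to a factor $O(\sqrt{\log\log n})$. The norm need not be smooth or have a short description.

Our second result keeps only the assumption $d\le D\le Cd$ on the ground-truth metric, and allows any data density.

**Theorem 1.2** (Summary, see Theorems A.1 and 4.1). *Let $d$ be Euclidean on an open subset of $\mathbb R^m$, and let $D$ be any metric with $d\le D\le Cd$. Let $P$ consist of $n$ samples from any unknown density. For almost every query and all sufficiently large $n$, a $(1+\varepsilon)$-approximate nearest neighbor can be found with probability $0.9$ using $(m+1)^{O(\varepsilon^{-1}\log(C/\varepsilon))}$ calls. In general $2^{\Omega(1/\varepsilon)}$ calls are necessary.*

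For fixed $C$ and $\varepsilon$ this is polynomial in the dimension, whereas the worst-case bound of [1] is exponential.

Both theorems use the cost model of [1], which counts only calls to $D$. The first algorithm still scans the dataset with cheap operations, taking time $n^{1+o(1)}$ for Gaussian data with $m=n^{o(1)}$. It is not a sublinear-time hash table. For the second algorithm we bound neither the running time nor the required size of $n$.

### 1.1 Related Work

**Similarity search** The bounds in [1] build on [2]. For worst-case search through a distance oracle, exponential dependence on the doubling dimension is unavoidable [3]. Hashing and filtering methods [4, 5, 6] avoid it, but they are designed for a metric known in advance. Our filters can be viewed as nonlinear, query-dependent versions of the linear threshold filters of [6].

**Data analysis with proxy metrics** Clustering with a cheap and an expensive oracle is studied in [7, 8]. Choosing the next candidates from earlier expensive scores is an established retrieval heuristic [9, 10]. Our outer loop is in the style of the cross-entropy method [11] and of annealing for convex optimization [12]. Convex optimization does not solve our problem: the minimizer of $D(q,\cdot)$ is known to be $q$, and the task is to find the best of $n$ given points.

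**Learning log-concave measures and convex sets** Bizeul and Klartag [13] study polynomial regression under log-concave measures, and we use a recent approximation theorem from [14]. We also use the representation of relative entropy by Föllmer's drift (see [15]), and the idea of learning a diffusion drift by polynomial regression [16]. Appendix A optimizes over polynomial transport maps, as in [17]. Lower bounds of the form $2^{\Omega(\sqrt m)}$ for learning convex sets appear in [18, 19]. Our hard norms are related to those constructions and to Nazarov's random polytope [20].

## 2 Preliminaries

**Problem formulation:** The input is a set $P$ of $n$ points in $\mathbb R^m$ and a query $q$. The goal is to return $\arg\min_{p\in P}D(q,p)$, or a point whose distance is within a factor $1+\varepsilon$ of the minimum. The cost is the number of evaluations of $D$.

**Assumptions about metrics:** The proxy is $d(x,y)=|x-y|$, and
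$$d(x,y)\le D(x,y)\le C\,d(x,y)\tag{1}$$
for a known $C$. Outside Appendix A, $D(x,y)=\|x-y\|$ for an unknown norm. We write $B(x,r)$ for the Euclidean ball, $\gamma$ for the standard Gaussian measure, and $G$ for a sample from $\gamma$.

**Assumptions about data:** The metric $D$ and the query are fixed first. The points of $P$ are then drawn independently from a distribution $\rho$.

**Definition 2.1.** A distribution is *$\kappa$-regular* if it has a density $e^{-U}$ with $U\in C^2(\mathbb R^m)$ and $\alpha I\preceq\nabla^2U\preceq\kappa\alpha I$ for some $\alpha>0$.

By scaling and translating, we assume $\alpha=1$ and $\nabla U(0)=0$.

A measure $\mu$ is *$\alpha$-strongly log-concave* if it has a density $e^{-V}$ with $V-\alpha|x|^2/2$ convex, where $V=+\infty$ is allowed. Such measures satisfy the following standard inequalities [21].

- **(F1)** $\operatorname{Var}_\mu g\le\mathbb E_\mu|\nabla g|^2/\alpha$.
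- **(F2)** $\mathbb E_\mu e^{g-\mathbb Eg}\le e^{\ell^2/2\alpha}$ if $g$ is $\ell$-Lipschitz.
- **(F3)** $\mathrm{KL}(\mu'\|\mu)\le\frac1{2\alpha}\mathbb E_{\mu'}|\nabla\log(d\mu'/d\mu)|^2$.
- **(F4)** $\mu(H)\cdot\mu\{x:d(x,H)>r\}\le e^{-\alpha r^2/4}$ for every set $H$.

We also need the following consequence of (F1).

- **(F5)** Suppose $\mu'$ is also $\alpha$-strongly log-concave and $\log(d\mu'/d\mu)$ is $L$-Lipschitz. Then $|\mathbb E_{\mu'}g-\mathbb E_\mu g|\le L\ell/\alpha$ for every $\ell$-Lipschitz vector-valued $g$.

Indeed, the measures $\mu_\theta\propto\mu^{1-\theta}\mu'^\theta$ are $\alpha$-strongly log-concave. For a unit vector $e$, the derivative of $\mathbb E_{\mu_\theta}\langle g,e\rangle$ is the covariance of $\langle g,e\rangle$ and $\log(d\mu'/d\mu)$, which (F1) bounds by $L\ell/\alpha$.

## 3 Theoretical analysis

The algorithm shrinks a $D$-ball around $q$ in small steps. At each step it holds a cheap *filter*, which accepts almost all of the current ball and not too much else. The filter lets us collect data points in the next ball with few calls, and those points are used to train the next filter.

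The ball itself may be far too complicated to learn. Instead, we connect each point to the origin by a Gaussian bridge with $k$ steps. Bridges that end in the ball have an extra drift. We show that polynomials of degree $k$ capture this drift, up to a loss of $O(\log n/k)$ in relative entropy that does not depend on the dimension. This gives a filter that is trained on $m^{O(k)}$ points and admits a factor $m^{O(k)}n^{O(1/k)}$ too many points. We then choose $k$ to balance the two terms.

### 3.1 Preliminaries for the filters

We use two known results.

**Theorem 3.1** ([14, Theorem 1.1]). *Let $\mu$ be $1$-strongly log-concave with a smooth positive density, and let $g\in L^2(\mu)$ be smooth. Some polynomial $g'$ of degree at most $k$ satisfies*
$$\mathbb E_\mu(g-g')^2\le\mathbb E_\mu|\nabla g|^2/(k+1).$$

Since [14] is a recent preprint, Appendix B includes a proof.

**Theorem 3.2** ([22, Theorem 11.3]). *Let $(X,Y)$ be a random pair with $Y\in[-b,b]$, and let $g(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal F$ be a linear space of functions. The least-squares fit in $\mathcal F$ to $N$ samples, truncated to $[-b,b]$, has expected squared $L^2$ distance from $g$ at most*
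$$O\!\left(\frac{b^2\dim\mathcal F\,\log(eN)}{N}\right)+8\inf_{g'\in\mathcal F}\mathbb E(g(X)-g'(X))^2 .$$

A *bridge to $x$* is a random walk $X_0=0,X_1,\dots,X_k$ with $N(0,I/k)$ steps, conditioned on $X_k=x$. For a distribution $\sigma$, we write $\mathbb E_\sigma$ for the expectation over $x\sim\sigma$ and a bridge to $x$.

Suppose $\sigma$ is $1$-strongly log-concave. Then $u_k=d\sigma/d\gamma$ is log-concave. By Prékopa's theorem, so is
$$u_i(x)=\mathbb E\,u_k\big(x+\sqrt{1-i/k}\,G\big).$$
The bridge is a Markov chain. For $i<j$, the density of $X_j$ given $X_i=x$ is proportional to
$$u_j(y)\exp\!\Big(-\frac{k|y-x|^2}{2(j-i)}\Big),\tag{2}$$
which is $\frac k{j-i}$-strongly log-concave. The *drift* of $\sigma$ is $v_i^\sigma=\nabla\log u_i$. Since $u_i$ is a Gaussian convolution of $u_j$, differentiating it in two ways gives
$$v_i^\sigma(x)=\mathbb E_\sigma[v_j^\sigma(X_j)\mid X_i=x]=\frac k{j-i}\,\mathbb E_\sigma[X_j-x\mid X_i=x].\tag{3}$$

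For a $\kappa$-regular $\rho$, each $v_i^\rho$ is $\kappa$-Lipschitz. This holds because $u_i$ is log-concave, while $u_i(x)e^{\kappa|x|^2/2}$ is a mixture of log-convex functions and hence log-convex. The drift of $\rho$ does not involve $D$. It is an explicit linear map when $\rho$ is Gaussian.

**The main theorem.** In the rest of this section, implicit constants depend only on $C$, $\kappa$ and $c_0$.

**Theorem 3.3.** *Fix $C,\kappa\ge1$ and $c_0>0$. Let $m\ge\max(2,c_0\log n)$ and put $\Lambda=\sqrt{\log n\log m}$. Let $\rho$ be a known $\kappa$-regular distribution on $\mathbb R^m$. There is a randomized algorithm such that, for every query $q$ and every norm satisfying (1), the following holds for $P\sim\rho^n$.*

1. *With probability $1-O(1/m)$ it returns the exact nearest neighbor of $q$ under $D$.*
2. *It makes $e^{O(\Lambda)}$ calls, all of the form $D(q,p)$ with $p\in P$.*
3. *It performs $ne^{O(\Lambda)}$ arithmetic operations and evaluations of the drift of $\rho$.*

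We may assume that $n$ is large and that $m\le n^{c_1}$ for a small constant $c_1$. Otherwise a linear scan meets the bounds. Put
$$k=\big\lceil\sqrt{\log n/\log m}\,\big\rceil\ge2,\qquad\eta=m^{-4}.$$
Both $k\log m$ and $(\log n)/k$ are $O(\Lambda)$.

### 3.2 The balls of the expensive metric

Let $f=D(q,\cdot)$, which is convex and $C$-Lipschitz. Write $K_t=\{f\le t\}$, $F(t)=\rho(K_t)$ and $\bar f=\mathbb E_\rho f$. By Prékopa's theorem, $\log F$ is concave. By (F2),
$$F(\bar f+2C)\ge\tfrac12,\qquad\text{and}\qquad F(t)\ge n^{-2}\ \Rightarrow\ t\ge\bar f-2C\sqrt{\log n}.\tag{4}$$

**Lemma 3.4.** *There is a number $\beta=\Theta(\sqrt{\log n})$, independent of $q$ and $D$, such that the following holds whenever $F(t)\ge n^{-2}$.*

*(a) $\sqrt m+|q|=O(t)$.*

*(b) $F(t+s)\le e^{\beta s/2}F(t)$ for all $s\ge0$.*

*(c) If $F(t)\le n^{-1/2}$ and $0<t'\le t$, then $t-t'=O\big(\log(F(t)/F(t'))/\sqrt{\log n}\big)$.*

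*Proof.* (a) The density of $\rho$ is at most $(\kappa/2\pi)^{m/2}$, and $K_t\subseteq B(q,t)$. Hence $n^{-2}\le(e\kappa t^2/m)^{m/2}$, which gives $\sqrt m=O(t)$. Also $\mathbb E_\rho|x|^2\le\mathbb E_\rho\langle x,\nabla U\rangle=m$, so (F2) gives $|q|-t\le\sqrt m+2\sqrt{\log n}$.

(b) Differentiating $F(t)=t^m\int_{\|y\|\le1}e^{-U(q+ty)}dy$ gives
$$A:=t\,(\log F)'(t)=\mathbb E_\rho\big[m-\langle\nabla U(x),x-q\rangle\ \big|\ x\in K_t\big].$$
For $s>0$, Taylor's theorem and Jensen's inequality give
$$1\ge F((1+s)t)=(1+s)^m\int_{K_t}e^{-U(x+s(x-q))}dx\ge F(t)\,e^{sA-s^2(m+\kappa t^2)/2}.$$
Optimizing over $s$ yields $A^2\le4(m+\kappa t^2)\log n$. By (a), $(\log F)'(t)=O(\sqrt{\log n})$. The claim follows by concavity.

(c) By (4), $\log F$ grows by $\Omega(\log n)$ on the interval $[t,\bar f+2C]$, whose length is $O(\sqrt{\log n})$. By concavity, its slope on $[t',t]$ is $\Omega(\sqrt{\log n})$. ∎

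We replace the ball by a softened version. Define
$$\phi_t=\beta\max(f-t,0),\qquad Z_t=\mathbb E_\rho e^{-\phi_t},\qquad\nu_t=e^{-\phi_t}\rho/Z_t .$$
The function $\phi_t$ is convex and $L$-Lipschitz, where $L=C\beta=O(\sqrt{\log n})$. In particular, $\nu_t$ is $1$-strongly log-concave. Since $Z_t=\int_0^\infty\beta e^{-\beta s}F(t+s)\,ds$, part (b) shows that
$$F(t)\ge n^{-2}\ \Rightarrow\ F(t)\le Z_t\le2F(t),\quad\text{so that}\quad\nu_t(K_t)\ge\tfrac12.\tag{5}$$

### 3.3 Learning a filter

Fix $t$ with $F(t)\ge n^{-2}$, and drop the subscript from $\phi$, $Z$ and $\nu$. The extra drift is $w_i=v_i^\nu-v_i^\rho$. Inside expectations, a function with index $i$ is evaluated at $X_i$.

**Lemma 3.5.** *(a) $|w_i|\le L$ for all $i$.*

*(b) $\mathrm{KL}(\nu\|\rho)\le\frac1{2k}\sum_{i=1}^k\mathbb E_\nu|w_i|^2$.*

*(c) There are polynomial maps $g_i:\mathbb R^m\to\mathbb R^m$ of degree at most $k$ with*
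$$\frac1k\sum_{i=0}^{k-2}\mathbb E_\nu|w_i-g_i|^2=O(L^2/k).$$

*Proof.* (a) We have $w_k=-\nabla\phi$ almost everywhere. For $i<k$, apply (F5) to the laws of $X_k$ given $X_i=x$ under $\nu$ and under $\rho$. Their means differ by at most $L(k-i)/k$. Now use (3).

(b) The two path laws have the same conditional law given $X_k$, so their divergence equals $\mathrm{KL}(\nu\|\rho)$. Expand it by the chain rule. By (2), the two laws of $X_{i+1}$ given $X_i$ are $k$-strongly log-concave, and the gradient of their log-ratio is $w_{i+1}$. Apply (F3) to each term.

(c) Let $\tilde w_i(x)=\mathbb E_\nu[w_{i+1}\mid X_i=x]$. By (3),
$$w_i(x)-\tilde w_i(x)=\mathbb E_\nu[v_{i+1}^\rho\mid X_i=x]-\mathbb E_\rho[v_{i+1}^\rho\mid X_i=x].$$
Hence $|w_i-\tilde w_i|\le\kappa L/k$, by (a) and (F5).

By (2), the Jacobian of $\tilde w_i$ at $x$ is $k\operatorname{Cov}_\nu(w_{i+1},X_{i+1}\mid X_i=x)$. The conditional covariance of $X_{i+1}$ is at most $I/k$. Cauchy–Schwarz, applied to each row, therefore gives
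$$\mathbb E_\nu\|\nabla\tilde w_i\|_F^2\le k\big(\mathbb E_\nu|w_{i+1}|^2-\mathbb E_\nu|\tilde w_i|^2\big)\le k\big(\mathbb E_\nu|w_{i+1}|^2-\mathbb E_\nu|w_i|^2\big)+2\kappa L^2 .$$
The sum telescopes, so
$$\frac1k\sum_{i=0}^{k-2}\mathbb E_\nu\|\nabla\tilde w_i\|_F^2\le(1+2\kappa)L^2.$$
For $1\le i\le k-2$, the law of $X_i$ is $1$-strongly log-concave with a smooth positive density. Apply Theorem 3.1 to each coordinate of $\tilde w_i$. For $i=0$, take the constant $g_0=\tilde w_0(0)$. The bound on $|w_i-\tilde w_i|$ finishes the proof. ∎

The training points will have passed through the previous filter, so their distribution is slightly biased. The next lemma tolerates this bias. Its conclusion does not degrade with the bias, which keeps errors from accumulating over the rounds.

**Lemma 3.6.** *There is $N=m^{O(k)}$, with $N\ge m^7$, for which the following holds. Suppose we are given $N$ independent samples from a distribution $\nu'\le\nu/(1-3\eta)$, and a number $\hat Z\in[Z/2,2Z]$. Without calling $D$, we can build a randomized test. Let $a(x)$ be the probability that $x$ passes it. With probability $1-\eta$ over the construction:*

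*(a) $\mathbb E_\rho a\le e^{O(\Lambda)}Z$;*

*(b) there is a set $H$ with $\nu(H)\ge1/4$ such that $a(x)\ge\frac1{64}e^{-k\,d(x,H)^2}$ for every $x$.*

*Proof.* **Estimating the drift.** Draw a bridge to each sample, and form the labels
$$Y_i=k(X_{i+1}-X_i)-v_i^\rho(X_i),\qquad0\le i\le k-2 .$$
Under $\nu$ and given $X_i$, the label $Y_i$ has mean $w_i$ and is $\frac1k$-strongly log-concave. So its conditional covariance is at most $kI$, and $\mathbb E_\nu|Y_i|^4\le m^{O(1)}$. Choose $b=m^{O(1)}$ so that $\bar Y_i=Y_i\mathbf 1[|Y_i|\le b]$ satisfies $\mathbb E_\nu|Y_i-\bar Y_i|^2\le1$.

On an extended probability space, $\nu'$ is $\nu$ conditioned on an event $\mathcal E$ of probability $1-3\eta$. Let $\pi(x)=\Pr[\mathcal E^c\mid X_i=x]$. Cauchy–Schwarz, applied to the conditional covariance of $Y_i$ and $\mathbf 1_{\mathcal E}$, gives
$$\big|\mathbb E_{\nu'}[Y_i\mid X_i=x]-w_i(x)\big|^2\le\frac{k\,\pi(x)}{1-\pi(x)} .$$
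The right side has $\nu'$-expectation $O(k\eta)$. So the regression function of $\bar Y_i$ under $\nu'$ is within squared $L^2$ distance $O(1)$ of $w_i$.

Fit each coordinate of $\bar Y_i$ by a polynomial of degree at most $k$ in $X_i$, as in Theorem 3.2, using $m^{O(k)}$ samples. Project the fitted vector onto $B(0,L)$ and call the result $\hat w_i$. The projection can only reduce the distance to $w_i$. Passing from $\nu'$ to $\nu$ adds at most $4L^2\cdot3\eta=O(1)$ to the squared error. By Lemma 3.5(c), the quantity
$$\mathrm{err}=\frac1k\sum_{i=0}^{k-2}\mathbb E_\nu|\hat w_i-w_i|^2$$
has expectation $O(L^2/k+1)=O(\Lambda)$. It is always at most $4L^2=O(m)$.

Replace $\hat w$ by the average of $m^7$ independent copies. By convexity and Chebyshev's inequality, $\mathrm{err}=O(\Lambda)$ with probability $1-\eta$. Fix such a $\hat w$.

**The score.** Given $x$, draw a fresh bridge to $x$ and compute
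$$S=\frac1k\sum_{i=0}^{k-2}\Big(\langle\hat w_i,Y_i\rangle-\tfrac12|\hat w_i|^2\Big).$$
Under $\rho$ and given the past, $Y_i/k$ is centered and $k$-strongly log-concave. Applying (F2) one step at a time gives $\mathbb E_\rho e^S\le1$. Under $\nu$, parts (a) and (b) of Lemma 3.5 give
$$\mathbb E_\nu S=\frac1{2k}\sum_{i=0}^{k-2}\mathbb E_\nu|w_i|^2-\frac{\mathrm{err}}2\ \ge\ \mathrm{KL}(\nu\|\rho)-\frac{L^2}k-\frac{\mathrm{err}}2 .$$

Let $\Gamma=\log(1/Z)-\phi(X_k)-S$. Then $\mathbb E_\nu\Gamma=\mathrm{KL}(\nu\|\rho)-\mathbb E_\nu S\le O(\Lambda)$. Also $\mathbb E_\nu e^{-\Gamma}=\mathbb E_\rho e^S\le1$, so the negative part of $\Gamma$ has mean at most $1$. By Markov's inequality, there is a fixed $R=O(\Lambda)$ with $\Pr_\nu[\Gamma>R]\le1/8$.

**The test.** The point $x$ passes if $S\ge-\log(2\hat Z)-R$. Markov's inequality for $e^S$ gives $\mathbb E_\rho a\le4e^RZ$, which is (a).

A point passes whenever $\Gamma\le R$ and $\phi(x)=0$. By (5), $\mathbb E_\nu a\ge3/8$. Hence $H=\{a\ge1/8\}$ has $\nu(H)\ge1/4$.

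The score depends only on $X_0,\dots,X_{k-1}$. Given $X_{k-1}$, their law does not depend on $x$, and $X_{k-1}\sim N\big(\frac{k-1}kx,\frac{k-1}{k^2}I\big)$. For two endpoints $x$ and $y$, the likelihood ratio of these Gaussians has second moment $e^{(k-1)|x-y|^2}$. By Cauchy–Schwarz,
$$a(y)^2\le a(x)\,e^{k|x-y|^2}.$$
Taking $y\in H$ proves (b). ∎

Let $r=r_0\sqrt{\log m}$, where $r_0$ is a large constant fixed at the end of the proof. The number $N$ does not depend on $r_0$. The *filter* repeats the test $\lceil64e^{kr^2}\log(2/\eta)\rceil=e^{O(\Lambda)}$ times and accepts if any trial passes. When the conclusions of Lemma 3.6 hold, the filter has three properties.

- **(P1)** It accepts a sample from $\rho$ with probability at most $e^{O(\Lambda)}Z$.
- **(P2)** It accepts each point within distance $r$ of $H$ with probability at least $1-\eta/2$.
- **(P3)** It accepts a sample from $\nu$ with probability at least $1-\eta$. This follows from (P2) and (F4).

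### 3.4 The query algorithm

Put $J=m^2$ and $N_*=100JN$. Then $N_*=e^{O(\Lambda)}$, and $N_*\le n^{1/4}$ if $c_1$ is small.

**Algorithm 1.** Split $P$ into halves $P_1$ and $P_2$. Run the steps below, then run them again with the halves exchanged. Return the best point on which $D$ was called.

1. Remove a point $p$ from $P_1$. Set $t_0=D(q,p)+C\sqrt m$ and $t_j=t_0-j/\beta$. Form $J$ disjoint batches of size $\lfloor n/3J\rfloor$ from the rest of $P_1$. Let $\Phi$ be the filter that accepts everything.
2. For $j=0,1,\dots,J-1$:
   - Scan batch $j$. For each point $p$ accepted by $\Phi$, call $D(q,p)$ and keep $p$ with probability $e^{-\phi_{t_j}(p)}$.
   - Stop scanning once $N$ points are kept. Let $\hat Z$ be $N$ divided by the number of points scanned.
   - Replace $\Phi$ by the filter built from the kept points and $\hat Z$.
   - If $\hat Z\le N_*/n$, leave the loop.
3. Call $D(q,p)$ for every $p\in P_2$ accepted by $\Phi$.

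The algorithm gives up if it runs out of points, or if it exceeds the budget of calls fixed below.

*Proof of Theorem 3.3.* We show that one run finds the nearest neighbor in $P_2$ with probability $1-O(1/m)$. By (F1), with this probability $\bar f+2C\le t_0\le\bar f+2C\sqrt m$. Assume this. Then $Z_{t_0}\ge1/2$ by (4).

**The loop.** We show by induction that, except with probability $O(\eta)$ per round, round $j$ satisfies the following:

- $Z_{t_j}\ge N_*/6n$;
- $\hat Z\in[Z_{t_j}/2,\,2Z_{t_j}]$;
- the new filter satisfies (P1)–(P3) for $t_j$.

For $j\ge1$ we have $0\le\phi_{t_j}-\phi_{t_{j-1}}\le1$. Hence $Z_{t_j}\ge Z_{t_{j-1}}/e$ and $\nu_{t_j}\le e\,\nu_{t_{j-1}}$. The loop did not end in round $j-1$, so $Z_{t_{j-1}}>N_*/2n$. This gives the first claim. It also gives $F(t_j)\ge n^{-2}$, because $Z_t$ is increasing and, by (5), is at most $2n^{-2}$ where $F(t)=n^{-2}$.

By (P3), the old filter rejects a sample from $\nu_{t_j}$ with probability at most $3\eta$. This is trivially true for $j=0$ as well. Imagine for the moment that the batch is infinite. Each scanned point is kept with a probability in $[(1-3\eta)Z_{t_j},Z_{t_j}]$. The kept points are independent samples from a distribution $\nu'\le\nu_{t_j}/(1-3\eta)$.

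By Chebyshev's inequality, the number of scanned points lies in $[N/2Z_{t_j},\,2N/Z_{t_j}]$ except with probability $O(1/N)$. This is the second claim. Since $2N/Z_{t_j}\le0.12\,n/J$, the real batch is large enough. Lemma 3.6 now gives the third claim.

By (4), every round has $t_j\ge\bar f-2C\sqrt{\log n}$. So the loop ends after $O(\beta\sqrt m)=O(m)<J$ rounds. By (5), the last radius $t$ satisfies
$$N_*/12n\le F(t)\le Z_t\le2N_*/n.\tag{6}$$

**The cost.** By (P1), the first $2N/Z_{t_j}$ points of round $j$ cause $Ne^{O(\Lambda)}$ calls in expectation. By (P1) and (6), Step 3 makes $e^{O(\Lambda)}$ calls in expectation. Set the budget to $m$ times the sum of these bounds. It is $e^{O(\Lambda)}$, and by Markov's inequality it adds $O(1/m)$ to the failure probability. Building a filter, or applying it to one point, takes $e^{O(\Lambda)}$ operations. This proves parts 2 and 3.

**The nearest neighbor is accepted.** Condition on the last filter, its set $H$ and its radius $t$. These are independent of $P_2$. Let $p^*$ be the nearest point of $P_2$. Property (P3) is not enough here, because $p^*$ lies in a part of $K_t$ whose relative measure is about $1/N_*$, far below $\eta$. Instead we move $p^*$ a short distance to a nearly typical point of $K_t$.

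Let $t'$ be the second smallest value of $f$ on $P_2$. Given $t'$, the law of $p^*$ is $\rho$ conditioned on $K_{t'}$. The number $F(t')$ is the second smallest of $|P_2|$ uniform variables. So $1/mn\le F(t')\le F(t)$ with probability $1-O(1/m)$. Fix such a $t'$. By (6) and Lemma 3.4(c),
$$\Delta:=t-t'=O\big(\log(mN_*)/\sqrt{\log n}\big)=O\big(\sqrt{\log m}\big).$$

The map $x(y)=y-\frac\Delta t(y-q)$ sends $K_t$ onto $K_{t'}$, and it moves each point of $K_t$ by at most $\Delta$. Define $y^*$ by $x(y^*)=p^*$. Let $\rho_t$ be $\rho$ conditioned on $K_t$. The law of $y^*$ is proportional to $e^\psi\rho_t$, where $\psi(y)=U(y)-U(x(y))$. By Lemma 3.4(a), on $K_t$ we have
$$|\nabla\psi(y)|\le|\nabla U(y)-\nabla U(x(y))|+\tfrac\Delta t|\nabla U(x(y))|\le\kappa\Delta+\tfrac\Delta t\,\kappa(|q|+t)=:\ell=O(\Delta).$$

The measure $\rho_t$ is $1$-strongly log-concave. By (F2) and Jensen's inequality, the density of $y^*$ with respect to $\rho_t$ has second moment at most $e^{2\ell^2}$. Also $\rho_t\le2\nu_t$ by (5). Cauchy–Schwarz and (F4) give
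$$\Pr[d(y^*,H)>r/2]\le e^{\ell^2}\sqrt{8e^{-r^2/16}} .$$

Both $\ell$ and $\Delta$ are $O(\sqrt{\log m})$, with constants independent of $r_0$. Choose $r_0$ so that the right side is at most $1/m$ and $\Delta\le r/2$. Then $d(p^*,H)\le r$ with probability at least $1-1/m$. By (P2), Step 3 then calls $D$ on $p^*$ with probability at least $1-\eta/2$. This proves part 1. ∎

**Remark 3.7.** The theorem extends to a known mixture of $M$ regular distributions. Label each point with a component drawn from its posterior, and run the algorithm on each class. The number of calls and the failure probability grow by a factor of at most $M$.

## 4 Lower bounds

In this section $P$ consists of $n$ standard Gaussian points.

### 4.1 Arbitrary algorithms

**Theorem 4.1.** *There are absolute constants $c,K>0$ with the following property. For every large $k$ there are a dimension $m=\Theta(k^2)$ and a random norm on $\mathbb R^m$, independent of $P$, that satisfies (1) with $C=1.02$. For every $n\ge e^{Km}$, an algorithm that evaluates this norm on at most $e^{ck}$ arbitrary vectors finds a $(1+c/k)$-approximate nearest neighbor of $q=0$ with probability at most $1/2$.*

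Taking $k=\Theta(\sqrt{\log n})$ gives part 2 of Theorem 1.1. Taking $k=\Theta(1/\varepsilon)$, letting $n\to\infty$ and applying Fatou's lemma gives the lower bound in Theorem 1.2.

*Proof.* **The norm.** Let $m=Rk$ with $R=\lfloor c'k\rfloor$, where $c'$ is a small constant. Split a vector into blocks $x^1,\dots,x^R\in\mathbb R^k$. Put $\tau=0.99$. The *cap* of a unit vector $\theta\in\mathbb R^k$ is $\{a\in S^{k-1}:|\langle a,\theta\rangle|>\tau\}$.

Let $A_1,\dots,A_R$ be independent uniform Poisson processes on $S^{k-1}$, with one point per cap in expectation. Define
$$g_j(z)=\max\Big(|z|,\ \max_{a\in A_j}|\langle a,z\rangle|/\tau\Big),\qquad\|x\|^2=\sum_jg_j(x^j)^2 .$$
This is a norm, and $|x|\le\|x\|\le|x|/\tau$.

The *stretch* $s=g_j(z)/|z|$ depends only on the points of $A_j$ in the cap of $z/|z|$. Its law $W$ does not depend on $z$. For a uniform $a$, the density of $|\langle a,\theta\rangle|$ is proportional to $(1-u^2)^{(k-3)/2}$. Its logarithmic derivative is at most $-\Omega(k)$ on $[\tau,1)$ and at least $-O(k)$ on $[\tau,\tau+2/k]$. Hence, for absolute constants $c_2,c_3>0$,
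$$\Pr[s=1]=1/e,\qquad\Pr[s\ge1+1/k]\ge c_2,\qquad\mathbb E[s^2-1]\le c_3/k.$$

**An ideal model.** First suppose that every block of every point receives its own independent stretch $s_j\sim W$. The distance of $p$ from the query is then $|y|$, where $y=(s_jp^j)_j$. Given $y$, the stretches are independent. The law of $s_j$ is $W$ reweighted by
$$\omega(s)=s^{-k}\exp\big(|y^j|^2(1-s^{-2})/2\big).$$
If $|y^j|^2\le k/2$, then $\omega(s)\le s^{-k/2}$, while $\omega(1)=1$. In that case $\Pr[s_j=1\mid y]\ge1/e+3\delta$ for an absolute constant $\delta>0$.

Call a point *special* if at least $(1/e+\delta)R$ of its stretches equal $1$. Hoeffding's inequality gives two bounds.

- A point whose stretches are independent samples from $W$ is special with probability at most $e^{-2\delta^2R}$.
- Given $y$ with $|y|^2\le\delta m/2$, the point is special with probability at least $1-e^{-2\delta^2R}$. Here we use that at most $\delta R$ blocks have $|y^j|^2>k/2$.

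Let $\varepsilon=\delta^2/k$. Define $r_1$ and $r_2$ by $\Pr[|p|\le r_1]=\Pr[|y|\le r_2]=5/n$. The densities of $p$ and $y$ decrease along rays. So multiplying either radius by $a\ge1$ multiplies the probability by at most $a^m$.

With probability $0.99$, some point has $|y|\le r_2$. The expected number of points with $|y|\le(1+\varepsilon)r_2$ is at most $5e^{\delta^2R}$. If $K$ is large, all of them have $|y|^2\le\delta m/2$, since $r_2\le1.02\,r_1$. Therefore, with probability $0.98$, every $(1+\varepsilon)$-approximate nearest neighbor is special.

**The real model.** Let $\mathcal M$ be the set of points with $|p|\le(1+100c_3/k)(1+\varepsilon)r_1$. Its expected size is $e^{O(R)}$. The directions of the blocks are uniform and independent of $|p|$. Two such directions have absolute inner product above $1/2$ with probability at most $2e^{-k/8}$. So for small $c'$, with probability $1-o(1)$ this happens for no two points of $\mathcal M$ in any block.

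Assume this event. Since $4\arccos\tau<\pi/3$, the caps of the points of $\mathcal M$ in a given block are disjoint, and any other cap meets at most one of them. The stretches on $\mathcal M$ are therefore independent, and we can couple them to equal the ideal ones.

With probability $0.98$, the point of least Euclidean length has $\|p\|\le(1+100c_3/k)r_1$, by Markov's inequality. In that case all approximate nearest neighbors, in both models, lie in $\mathcal M$. Hence with probability at least $0.9$, every correct answer is a special point of $\mathcal M$.

**The algorithm.** Give the algorithm the parts of all $A_j$ that lie outside the caps of $\mathcal M$. When a cap of an evaluated vector meets the cap of some $p\in\mathcal M$ in the same block, *open* $p$ by revealing the processes in all of its caps. This information determines the answer to the call. Each call opens at most $R$ points. We also open the output if it lies in $\mathcal M$.

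A newly opened point has stretches independent of everything revealed before. So $Q$ calls succeed with probability at most $0.1+(QR+1)e^{-2\delta^2R}$. This is at most $1/2$ when $Q\le e^{ck}$ and $c$ is small. ∎

### 4.2 Re-ranking and worst-case data

**Proposition 4.2.** *Let $C$ be a sufficiently large constant and $m\ge C^2\log n$. There are a query and a norm satisfying (1) such that, with probability $1-o(1)$, the nearest neighbor under $D$ has rank at least $n^{1-O(1/C^2)}$ under $d$.*

*Proof.* Write $x=(x_1,x')$. Let $\|x\|=\max(|x|,C|x_1|)$ and $q=(a,0)$, where $a=5\sqrt m/C$. With probability $1-o(1)$, every point has $|p_1|\le\sqrt{3\log n}$ and $|p'|\le2\sqrt m$. Then $D(q,p)=C(a-p_1)$ for all $p\in P$, so the nearest neighbor $p^*$ maximizes $p_1$.

The other coordinates of the maximizer are standard Gaussian. Put $z=\sqrt{m\log n}/C$. With probability $1-o(1)$,
$$d(q,p^*)^2\ge a^2-2a\sqrt{3\log n}+(m-1)-z\ge a^2+m-1-19z.$$
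Every point with $p_1\in[0,1]$ and $|p'|^2\le m-1-20z$ is therefore closer under $d$. By the standard lower bound on the lower tail of a $\chi^2$ variable, a point has these properties with probability $n^{-O(1/C^2)}$. A Chernoff bound finishes the proof. ∎

**Remark 4.3.** Theorem 3.3 fails if the norm may depend on $P$. Let $m$ be a large multiple of $\log n$. With high probability, all points have length within $10\%$ of $\sqrt m$, and all pairwise cosines are at most $1/2$ in absolute value. Let $D_i$ come from the norm whose unit ball is $\operatorname{conv}(B(0,1/2),\pm p_i/|p_i|)$. It satisfies (1) with $C=2$. We have $D_i(0,p_i)=|p_i|$, while $D_i(0,p_j)=2|p_j|$ for $j\ne i$. Finding $p_i$ with calls $D_i(0,p)$ is then unstructured search, and takes $\Omega(n)$ calls.

## A Analysis for arbitrary metrics

### A.1 Preliminaries for arbitrary metrics

Here $D$ is any metric satisfying (1) on an open subset of $\mathbb R^m$, and $\rho$ is any probability density on that set. Implicit constants are absolute.

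Call $q$ *typical* if it is a Lebesgue point of $\rho$ with $\rho(q)>0$, and there is a norm with
$$D(q,q+x)=\|x\|+o(|x|)\quad\text{as }x\to0.$$
Kirchheim's metric differentiation theorem [23] provides such an expansion, with a seminorm, at almost every point. By (1), it satisfies $|x|\le\|x\|\le C|x|$. So $\rho$-almost every query is typical.

We write $h$ for differential entropy and $\|T\|_2^2=\mathbb E|T(G)|^2$. Let $\mu$ have a positive density, finite entropy and finite second moment. By the theorems of Brenier and McCann [24], there is a convex $\varphi$ with $\nabla\varphi(G)\sim\mu$. Its almost-everywhere Hessian is positive definite and satisfies
$$\mathbb E\log\det\nabla^2\varphi(G)=h(\mu)-h(G).$$

The Ornstein–Uhlenbeck operator is $P_sT(x)=\mathbb E\,T(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$. It multiplies the Hermite component of degree $j$ by $e^{-sj}$.

### A.2 The main theorem

**Theorem A.1.** *Let $0<\varepsilon\le1/2$. There is an algorithm, depending only on $m$, $C$ and $\varepsilon$, that makes $(m+1)^{O(\varepsilon^{-1}\log(C/\varepsilon))}$ calls $D(q,p)$ with $p\in P$. For every $D$, every $\rho$ and every typical $q$, once $n$ is large enough it returns a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $0.9$.*

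We first learn the rough shape of a norm. Densities on the sphere are taken with respect to the uniform probability measure. Let $\sigma_*(\theta)=\|\theta\|^{-m}/v$, where $v$ is the normalizing constant. Then $v$ is the volume of the unit ball of the norm divided by that of $B(0,1)$, and $\sigma_*\le C^m$.

**Lemma A.2.** *Let $0<s\le1/2$. With $(m+1)^{O(s^{-1}\log(C/s))}$ evaluations of the norm, one can find a density $\sigma$ on the sphere with $\mathbb E\,\mathrm{KL}(\sigma\|\sigma_*)=O(sm)$. The same bound holds in the limit for approximate oracles whose worst relative error tends to zero in probability.*

*Proof.* Let $Y_*$ have density proportional to $e^{-m\|x\|/A}$, where $A$ is chosen so that $h(Y_*)=h(G)$. Its direction has density $\sigma_*$. The variable $\|Y_*\|$ has a Gamma distribution with mean $A$ and second moment at most $2A^2$.

Let $Y$ be a random vector with a density, and let $\sigma$ be the density of its direction. Rescale $Y$ to have mean norm $A$ and compare it with $Y_*$. Data processing gives
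$$0\le\mathrm{KL}(\sigma\|\sigma_*)\le h(G)-h(Y)+m\log(\mathbb E\|Y\|/A).\tag{7}$$
Taking $Y=G$ shows that $A\le C\sqrt m$. Gaussians maximize entropy for a given second moment, so $m\le\mathbb E|Y_*|^2\le2A^2$.

Put $k=\lceil s^{-1}\log(2C^2/s)\rceil$ and $\zeta=s\sqrt m/C$. Let $\Pi$ be the projection in $L^2(\gamma)$ onto polynomial maps of degree at most $k$. Let $\mathcal T$ be the set of $C^1$ maps $T$ with symmetric positive definite Jacobian such that
$$\|T\|_2^2\le2C^2m,\qquad\|T-\Pi T\|_2\le\zeta,\qquad h(T(G))\ge h(G)-sm.$$
Such maps are injective, so $h(T(G))=h(G)+\mathbb E\log\det\nabla T(G)$, which is concave in $T$. Hence $\mathcal T$ is convex. It does not depend on the norm.

**A good map exists.** Take a convex $\varphi$ with $\nabla\varphi(G)\sim Y_*$, and let $T_*=P_s\nabla\varphi$. This map is smooth. It satisfies the first two constraints, because $\|\nabla\varphi\|_2^2\le2C^2m$ and $e^{-sk}\le s/2C^2$.

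The distributional Hessian of $\varphi$ dominates its almost-everywhere Hessian. So $\nabla T_*\succeq e^{-s}P_s\nabla^2\varphi\succ0$. By concavity of $\log\det$,
$$\mathbb E\log\det\nabla T_*(G)\ge-sm+\mathbb E\log\det\nabla^2\varphi(G)=-sm.$$
Thus $T_*\in\mathcal T$. By convexity of the norm, $\mathbb E\|T_*(G)\|\le A$.

**Finding one.** Polynomial maps of degree at most $k$ form a Euclidean space of dimension $M\le(m+1)^{k+1}$. On this space, $\Psi(w)=\mathbb E\|w(G)\|$ is convex and $C$-Lipschitz. Its minimum over the closure of $\Pi\mathcal T$ is at most $A+C\zeta$.

Following [25], draw a uniform unit vector $u$ in this space and form
$$\frac M\zeta\big(\|(w+\zeta u)(G)\|-\|w(G)\|\big)\,u .$$
This is an unbiased estimate of the gradient of the average of $\Psi$ over a ball of radius $\zeta$. That average is within $C\zeta$ of $\Psi$, and the estimate has second moment at most $C^2M^2$. So projected stochastic gradient descent, run for $\mathrm{poly}(M,C/s)$ steps, returns a point $w$ in the closure of $\Pi\mathcal T$ with $\mathbb E\Psi(w)\le A+O(C\zeta)$.

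From a fixed finite subset of $\mathcal T$, choose $T$ with $\|\Pi T-w\|_2\le\zeta$. Then $\mathbb E_G\|T(G)\|\le\Psi(w)+2C\zeta$, and $C\zeta=O(sA)$. Output the density of the direction of $T(G)$. The claimed bound follows from (7) and Jensen's inequality.

Finally, the iterates are bounded and depend continuously on the oracle's answers. So the bound on $\mathbb E\Psi(w)$, and with it the conclusion, holds in the limit for approximate oracles. ∎

*Proof of Theorem A.1.* Let $K$ be a large constant. Suppose first that $m\le K/\varepsilon$. Put $r=d(q,P)$, and call $D$ on an $(\varepsilon r/C)$-net of $P\cap B(q,Cr)$ under $d$. By (1), the best net point is a $(1+\varepsilon)$-approximate neighbor. The net has at most $(3C^2/\varepsilon)^m$ points, which is within the bound.

Now let $m>K/\varepsilon$ and $\delta_n=n^{-1/(2m)}$. To estimate $\|x\|$, take the data point $p\notin B(q,\delta_n/2)$ closest to $q+\delta_nx/|x|$, and return $|x|D(q,p)/\delta_n$.

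Since $q$ is a Lebesgue point with $\rho(q)>0$, for each fixed $c>0$ every ball of radius $c\delta_n$ centered on $\partial B(q,\delta_n)$ has measure $\Omega_{c,m,q}(n^{-1/2})$. With probability tending to one, a fixed finite cover of that sphere by such balls has a data point in each ball. So the worst relative error of this oracle tends to zero in probability.

Run Lemma A.2 with $s=\varepsilon/K$ to obtain $\sigma$, and define a new proxy
$$\hat d(x)=|x|\,\sigma(x/|x|)^{-1/m}.$$
Return the point that minimizes $\hat d(p-q)$, ignoring directions in which $\sigma>(eC)^m$.

Condition on the points outside $B(q,\delta_n/2)$. After centering at $q$ and rescaling, the remaining points converge to a Poisson process of intensity $1/\operatorname{vol}B(0,1)$. The convergence is in total variation on every bounded set. The rescaled function $D(q,\cdot)$ converges to the norm, uniformly on bounded sets.

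In the Poisson process, the pairs $(\hat d(x)^m,x/|x|)$ have intensity equal to Lebesgue measure times $\sigma$. So the minimizer $x_0$ of $\hat d$ over all directions has direction $\theta\sim\sigma$, and $\xi=\hat d(x_0)^m$ is a standard exponential variable. Likewise $\min_x\|x\|^m=\xi'/v$ for a standard exponential $\xi'$. Therefore
$$\Big(\frac{\|x_0\|}{\min_x\|x\|}\Big)^m=\frac\xi{\xi'}\cdot\frac{\sigma(\theta)}{\sigma_*(\theta)} .$$

The variable $\log(\sigma(\theta)/\sigma_*(\theta))$ has mean $O(sm)$, and its negative part has mean at most $1$. For large $K$, it is at most $\varepsilon m/4$ with probability $0.99$. With probability $0.98$ we have $\xi\le5$ and $\xi'\ge0.01$.

On these events $\sigma(\theta)\le(eC)^m$, so $x_0$ is the point returned. Its approximation ratio is at most $500^{1/m}e^{\varepsilon/4}\le e^{\varepsilon/2}<1+\varepsilon$. On the directions that are not ignored, $\hat d(x)\ge|x|/eC$, and always $D\ge d$. So both minimizers are determined by a fixed bounded set, and the conclusion transfers to $P$ with probability $0.97-o(1)$. ∎

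## B Proof of Theorem 3.1

The result is from [14], and we claim no novelty for it. The argument below follows the matrix-valued Brascamp–Lieb method of [26].

Let $\mathcal P$ be the space of polynomials of degree at most $k$ in $\xi\in\mathbb R^m$. Make the monomials orthogonal, with $\|\xi^\alpha\|^2=\alpha!/\binom k{|\alpha|}$. Let $a_i=\partial/\partial\xi_i$ and $c_j=(k+1-j)/j$. On polynomials homogeneous of degree $j$ we have $a_i^*=c_{j+1}\xi_i$, and hence
$$[a_i,a_l^*]=c_{j+1}\delta_{il}-(c_j-c_{j+1})\,\xi_la_i .$$
The last term is absent when $j=0$.

For $u_1,\dots,u_m$ homogeneous of degree $j$, Cauchy–Schwarz and Euler's identity give $\sum_{i,l}\langle\xi_la_iu_l,u_i\rangle\le j\sum_i\|u_i\|^2$. Since $c_1=k$ and $(j+1)c_{j+1}-jc_j=-1$,
$$\sum_{i,l}\langle[a_i,a_l^*]u_l,u_i\rangle\ \ge\ \begin{cases}k\sum_i\|u_i\|^2,&j=0,\\-\sum_i\|u_i\|^2,&j\ge1.\end{cases}\tag{8}$$

Write $\mu=e^{-V}$. On $L^2(\mu;\mathcal P)$, let $\mathcal A_i=\partial/\partial x_i-a_i$ and $\mathcal L=\sum_i\mathcal A_i^*\mathcal A_i$. The operators $\mathcal A_i$ commute, and $[\mathcal A_i,\mathcal A_l^*]=\partial_{il}V+[a_i,a_l^*]$.

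Take a smooth compactly supported $u$. Put $u_i=\mathcal A_iu$, and let $u_i^0$ be its component of degree zero. By (8) and $\nabla^2V\succeq I$,
$$\|\mathcal Lu\|^2=\sum_{i,l}\|\mathcal A_i\mathcal A_lu\|^2+\sum_{i,l}\langle[\mathcal A_i,\mathcal A_l^*]u_l,u_i\rangle\ge(k+1)\sum_i\|u_i^0\|^2 .$$
View $g$ as a function whose values are constant polynomials. Then
$$\langle g,\mathcal Lu\rangle=\sum_i\langle\partial_ig,u_i^0\rangle\le\frac{\|\nabla g\|\,\|\mathcal Lu\|}{\sqrt{k+1}}.$$
So $g=g_1+g_2$, where $\|g_1\|\le\|\nabla g\|/\sqrt{k+1}$ and $g_2$ is orthogonal to every $\mathcal Lu$.

By elliptic regularity, $g_2$ is smooth and $\mathcal Lg_2=0$. Testing this equation against $\chi^2g_2$, for a cutoff function $\chi$, gives
$$\sum_i\|\chi\mathcal A_ig_2\|^2\le4\|\nabla\chi\|_\infty^2\|g_2\|^2.$$
Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$ shows that $\mathcal A_ig_2=0$ for all $i$. Therefore $g_2(x,\xi)=g'(x+\xi)$ for some $g'\in\mathcal P$. Comparing components of degree zero gives $\|g-g'\|_{L^2(\mu)}\le\|g_1\|$. ∎
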